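\documentclass[9pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{asum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{pro}{Proposition}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hxi}{\widehat{\boldsymbol{\xi}}}
\newcommand{\Jl}{\underline{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sw}{\mathrm{sw}}
\allowdisplaybreaks

\begin{document}
\title{Sample-Wise Dynamic Programming for Wasserstein Robust Mixed-Integer Control with Stagewise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributionally robust mixed-integer control over all causal policies, with a Wasserstein ball centered at $N$ whole disturbance trajectories. For linear systems with stagewise polytopic constraints and box support, we reduce this problem approximately to $N$ separate min--max dynamic programs, one per sample. For any bounded stage-additive transport cost, randomized switching among their feedback laws attains the sample-wise lower bound up to a factor $1+\varepsilon$ in the radius and an additive error $50\Gamma\ln N/\varepsilon$. Here $\Gamma$ bounds the cost of one switch. It is independent of the horizon when the system can recover from a change of state at bounded cost. Convex problems without integer controls need no randomization. For deterministic mixed-integer policies and the 1-norm transport cost, we obtain the factor $2+\varepsilon$ with error $O(\Gamma\ln N/\varepsilon^3)$. Relative to this lower bound, the factor two and the order $\ln N/\varepsilon$ in the first result are optimal.
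\end{abstract}

\begin{IEEEkeywords}
Distributionally robust control, integer inputs, optimal transport, dynamic programming, switching control.
\end{IEEEkeywords}

\section{Introduction}
A controller designed from data must allow for the difference between the recorded disturbances and those it will meet. Distributionally robust control does so by guarding against a set of distributions, often a Wasserstein ball around the empirical distribution \cite{mek}. With a separate ball at each stage, dynamic programming applies \cite{yang}. When the data are trajectories with unknown dependence across time, it is natural to use one ball around the whole trajectories \cite{ma,bss}. This ball couples the stages, and the usual Bellman recursion in the system state is lost.

The standard response is to restrict the policy, for example to affine functions of a lifted disturbance \cite{gwk,bg,tsw}. Ma, Ning, Du, and Shi \cite{ma} compute the best lifted policy for the distributionally robust mixed-integer control (DRMIC) problem. They show that, under regularity conditions, refining the lifting recovers the best \emph{additive} policy, which is a sum of functions of single disturbance coordinates. This leaves open how to approach the optimum over \emph{all} causal policies, which can be much lower (see the Appendix). Gao, Arora, and Huang \cite{gah} find optimal policies for nested-distance balls by dynamic programming, but assume a stagewise independent center. An empirical distribution of trajectories generally lacks this property.

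We show that the unrestricted problem nearly decomposes over the samples. Suppose the controller were told which recorded trajectory the adversary will perturb. Its problem would reduce to $N$ ordinary min--max dynamic programs sharing one multiplier. We denote the resulting lower bound by $\Jl(\theta)$, where $\theta$ is the radius, and bound the cost of not being told.

Several earlier ideas are close to ours. One decision rule per sample is used for two-stage problems in \cite{bss2}. Rantzer \cite{rantzer} switches among model-wise minimax controllers. Wang and Si \cite{ws} show that no-regret learning attains the worst model-wise value in non-rectangular average-reward problems with a stationary unknown kernel. Our basic tool is exponential weighting with switching costs \cite{bb,gvw}. Applied directly, it multiplies the \emph{whole} cost by $1+\varepsilon$, so the error grows with the horizon, and it needs randomization. We multiply only the transport term. Known components of a loss can be exploited when switching is free \cite{rs}, and we show how to do so when it is not. Our deterministic result uses the geometry of the 1-norm.

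The contributions are as follows. All assume stagewise constraints and box support.
\begin{itemize}
\item For any bounded stage-additive transport cost, we construct randomized policies that respect the hard constraints and attain $\Jl((1+\varepsilon)\theta)+50\Gamma\ln N/\varepsilon$, where $\Gamma$ is the switching constant of Definition~\ref{def:G}. In the convex case, deterministic policies suffice (Theorem~\ref{thm:r}).
\item For the 1-norm ball of \cite{ma}, we construct deterministic mixed-integer policies that attain $\Jl((2+\varepsilon)\theta)+O(\Gamma\ln N/\varepsilon^3)$ (Theorem~\ref{thm:d}).
\item We prove that the factor two and the order $\ln N/\varepsilon$ cannot be improved, even for scalar systems (Theorem~\ref{thm:t}).
\end{itemize}

Section~\ref{prob} states the problem, and Section~\ref{pol} introduces the policies. Section~\ref{perf} proves the performance bounds. Section~\ref{meth} discusses computation and the choice of radius, and Section~\ref{concl} concludes.

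\noindent\textbf{Notation:} $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the 1-norm. The projection of a number $v$ onto $[-a,a]$ is $[v]_a$. For a sequence $z_t$ and a set $I$ of times, $z(I)=\sum_{t\in I}z_t$. Intervals of times contain integers only and may be empty. Superscripts $r,s,o$ index samples, and $\langle p,z\rangle=\sum_sp^sz^s$.

\section{Problem Statement}\label{prob}
Consider the system
\begin{equation}
\bx_{t+1}=\boldsymbol A_t\bx_t+\boldsymbol B_t\bu_t+\boldsymbol C_t\bg_t+\boldsymbol D_t\bxi_t,\quad t\in[T],
\end{equation}
with $\bx_1$ given. The real vector $\bu_t$ and the integer vector $\bg_t$ are chosen after $\bxi_1,\dots,\bxi_t$ have been observed.

\begin{asum}\label{as}
The support is a product $\varXi=\prod_t\varXi_t$ of compact boxes. The hard constraints are $(\bx_t,\bu_t,\bg_t,\bxi_t)\in\mathcal Z_t$, where each $\mathcal Z_t$ is a polytope. Some causal policy satisfies them for all $\bxi\in\varXi$. The stage costs $c_t(\bx_t,\bu_t,\bg_t,\bxi_t)$ are continuous.
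\end{asum}

Assumption~\ref{as} holds throughout. The model in \cite{ma} also permits constraints that couple different stages. Here these would have to be carried by additional states. By the \emph{convex case} we mean that there are no integer controls and every $c_t$ is convex.

The data are $\hxi^1,\dots,\hxi^N\in\varXi$, with $N\ge2$. The transport cost is $d(\bxi,\bxi')=\sum_td_t(\bxi_t,\bxi'_t)$, where each $d_t$ is bounded, Borel, nonnegative, and zero on the diagonal. The ambiguity set is
\begin{equation}
\mathscr B_\theta=\Big\{\frac1N\sum_{s}\mathbb Q_s\ \Big|\ \frac1N\sum_s\E_{\mathbb Q_s}d(\bxi,\hxi^s)\le\theta\Big\},
\end{equation}
where the $\mathbb Q_s$ are distributions on $\varXi$. The choice $d_t(\bxi_t,\bxi_t')=\|\bxi_t-\bxi_t'\|$ gives the ball of \cite{ma}. The $p$th power of the $p$-norm gives the $p$-Wasserstein ball of radius $\theta^{1/p}$. We call $\theta$ the radius in all cases.

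Let $C^\pi(\bxi)$ be the total cost of a Borel causal policy $\pi$. A randomized policy uses random numbers independent of $\bxi$. It must satisfy the constraints for every outcome, and $C^\pi$ denotes its mean cost over these numbers. Define
\begin{equation}\tag{DRMIC}
J(\pi,\theta)=\sup_{\mathbb Q\in\mathscr B_\theta}\E_{\mathbb Q}C^\pi(\bxi),\qquad J^\ast(\theta)=\inf_\pi J(\pi,\theta),
\end{equation}
where the infimum is over all feasible \emph{deterministic} causal policies.

\section{Sample-Switching Control Policy}\label{pol}
We first build one feedback law per sample. We then bound the cost of switching among these laws.

\subsection{Sample-Wise Dynamic Programs}
Let $\mathcal X_{T+1}$ be the whole state space. Going backward, let $\mathcal A_t(\bx,\bxi_t)$ be the set of mixed-integer inputs that satisfy the stage constraint and produce a next state $\bx^+\in\mathcal X_{t+1}$. Let $\mathcal X_t$ be the set of states for which $\mathcal A_t(\bx,\bxi_t)$ is nonempty for all $\bxi_t\in\varXi_t$. By backward induction, every feasible policy uses inputs in $\mathcal A_t$, and $\bx_1\in\mathcal X_1$. These sets do not depend on the data.

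For a multiplier $\lambda\ge0$, write $\delta_t^s=\lambda d_t(\bxi_t,\hxi_t^s)$. Set $V_{T+1}^s=0$ and, for $\bx\in\mathcal X_t$,
\begin{equation}\label{dp}
V_t^s(\bx)=\sup_{\bxi_t\in\varXi_t}\Big\{\min_{\mathcal A_t(\bx,\bxi_t)}\big[c_t+V_{t+1}^s(\bx^+)\big]-\delta_t^s\Big\}.
\end{equation}
We suppress the dependence on $\lambda$. Each $V_t^s$ lies between $\sum_{i\ge t}\min_{\mathcal Z_i} c_i$ and $\sum_{i\ge t}\max_{\mathcal Z_i} c_i$. The graph of $\mathcal A_t$ is compact, so $V_t^s$ is lower semicontinuous by induction, and the inner minimum has a Borel minimizer $\mu_t^s(\bx,\bxi_t)$ \cite[Prop.~7.33]{bs}.

\begin{defn}[Sample-Wise Value]
\begin{equation}\label{Jl}
\Jl(\theta)=\inf_{\lambda\ge0}\Big\{\lambda\theta+\frac1N\sum_{s}V_1^s(\bx_1)\Big\}.
\end{equation}
\end{defn}

The recursion has the usual interpretation
\begin{equation}\label{game}
V_t^s(\bx)=\min_\pi\sup_{\bxi_t,\dots,\bxi_T}\sum_{i\ge t}(c_i-\delta_i^s),
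\end{equation}
where $\pi$ ranges over feasible deterministic causal policies started at $(t,\bx)$. Using $\mu^s$ shows that the right side is at most $V_t^s(\bx)$. For the converse, choose each disturbance to nearly attain the supremum in \eqref{dp} at the current state.

\begin{pro}\label{pro:low}
For every $\theta>0$, $\Jl(\theta)\le J^\ast(\theta)$.
\end{pro}
\begin{proof}
We use the standard duality argument \cite{mek}. Fix a feasible deterministic $\pi$. The function $J(\pi,\cdot)$ is bounded, concave, and nondecreasing, so it has a supergradient $\lambda\ge0$ at $\theta$. Taking $\mathbb Q_s$ to be the point mass at any $\bxi^s$ gives
\[
\frac1N\sum_sC^\pi(\bxi^s)\le J(\pi,\theta)+\lambda\Big(\frac1N\sum_sd(\bxi^s,\hxi^s)-\theta\Big).
\]
Rearrange, take the supremum over each $\bxi^s$, and apply \eqref{game}.
\end{proof}

\subsection{The Cost of Switching}
\begin{defn}[Switching Constant]\label{def:G}
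$\Gamma$ is any positive number such that
\begin{equation}
(V_t^r-V_t^s)(\bx)-(V_t^r-V_t^s)(\bx')\le\Gamma
\end{equation}
for all $\lambda\ge0$, $t\in[T]$, $r,s\in[N]$, and $\bx,\bx'\in\mathcal X_t$.
\end{defn}

A finite $\Gamma$ always exists, but it can grow with $T$ when decisions are irreversible. The following condition rules this out.

\begin{pro}\label{pro:G}
Suppose that, for all $t$, all $\bx,\bx'\in\mathcal X_t$, and every feasible policy from $(t,\bx')$, some feasible policy from $(t,\bx)$ costs at most $R>0$ more on every disturbance sequence. Then $\Gamma=2R$ is valid for all data and transport costs.
\end{pro}
\begin{proof}
By \eqref{game}, $|V_t^s(\bx)-V_t^s(\bx')|\le R$ for every $s$.
\end{proof}

\begin{rem}[Stable Systems]\label{rem:st}
Suppose the constraints restrict only the inputs, apart from confining the state to an invariant polytope of diameter $R_x$. Let the costs be $L_x$-Lipschitz in the state, and let $\|\boldsymbol A_{t+k-1}\cdots\boldsymbol A_t\|\le K\varrho^k$ with $\varrho<1$. Copying the inputs of the other policy gives $R=L_xKR_x/(1-\varrho)$.
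\end{rem}

\begin{rem}[Inventory with Binary Lots]
Consider the inventory system of \cite{ma}, with demand in $[l,v]$, $l>0$. From position $x_t$, the leftover is $z_t=x_t+\sum_kq_k\gamma_{t,k}-\xi_t\ge0$, and $x_{t+1}=z_t+u_t$ with $u_t\ge0$. Add the requirement $x_t\in[x_{\min},x_{\max}]$, where $x_{\min}\ge\max\{\max_kq_k,\,v-\sum_kq_k\}$.

To catch up with another policy, order lots only until $z_t\ge0$. If $z_t$ does not exceed that policy's next position, use $u_t$ to match it. This is always possible when a lot was ordered, since then $z_t<\max_kq_k$. Otherwise take $u_t=0$, and the position falls by at least $l$. The trajectories merge within $1+(x_{\max}-x_{\min})/l$ stages. Thus $R$ is at most this number times the largest range of a stage cost.
\end{rem}

A \emph{schedule} is a causally chosen sequence $s_1,\dots,s_T$ in $[N]$. Its \emph{sample-switching policy} applies $\mu_t^{s_t}$ at stage $t$. This policy is feasible, because every $\mu_t^s$ takes values in $\mathcal A_t$.

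Fix reference states $\bar\bx_t\in\mathcal X_t$ with $\bar\bx_1=\bx_1$, and put
\begin{equation}
g_t^s=V_t^s(\bar\bx_t)-V_{t+1}^s(\bar\bx_{t+1}).
\end{equation}
These numbers are known in advance, and $g^s([T])=V_1^s(\bx_1)$.

\begin{lem}\label{lem:sw}
Let $\sw$ be the number of $t\ge2$ with $s_t\ne s_{t-1}$. The total cost of the sample-switching policy is at most
\begin{equation}
\mathcal L:=\sum_t(g_t^{s_t}+\delta_t^{s_t})+\Gamma\,\sw.
\end{equation}
\end{lem}
\begin{proof}
Let $U_t^s=V_t^s(\bx_t)-V_t^s(\bar\bx_t)$. By \eqref{dp},
\[
c_t\le g_t^{s_t}+\delta_t^{s_t}+U_t^{s_t}-U_{t+1}^{s_t}.
\]
Sum over $t$, using $U_1^s=U_{T+1}^s=0$ and $U_t^r-U_t^s\le\Gamma$.
\end{proof}

\section{Performance Analysis}\label{perf}
It remains to choose the schedule. We address three questions in turn.
\begin{enumerate}
\item How close to $\Jl$ can randomized or continuous controls come?
\item What changes when integer controls must be deterministic?
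\item Are the resulting bounds tight?
\end{enumerate}

\subsection{Randomized and Continuous Control}
\begin{thm}\label{thm:r}
Under Assumption~\ref{as}, for every $\lambda\ge0$ and $\varepsilon\in(0,1]$, there is a randomized sample-switching policy $\pi$ such that
\begin{equation}\label{path1}
C^\pi(\bxi)\le V_1^s(\bx_1)+(1+\varepsilon)\lambda d(\bxi,\hxi^s)+\frac{50\Gamma\ln N}{\varepsilon}
\end{equation}
for all $\bxi\in\varXi$ and $s\in[N]$. The infimum of $J(\pi,\theta)$ over these policies is at most $\Jl((1+\varepsilon)\theta)+50\Gamma\ln N/\varepsilon$.

In the convex case, a feasible deterministic policy satisfies \eqref{path1}, and for $\theta>0$,
\begin{equation}\label{sand1}
\Jl(\theta)\le J^\ast(\theta)\le\Jl((1+\varepsilon)\theta)+\frac{50\Gamma\ln N}{\varepsilon}.
\end{equation}
\end{thm}

The difficulty is that the known terms $g_t^s$ can move the exponential weights, and so cause switches, even when no transport cost is paid. We filter out small oscillations of each difference $g^r-g^s$. The remaining oscillations are known in advance. Exploiting them with a small probability pays for the switches they cause.

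\begin{proof}
\emph{Step 1: Small increments.} As in \cite{bls}, divide stage $t$ into $\nu_t$ equal steps, each carrying $g_t^s/\nu_t$ and $\delta_t^s/\nu_t$. Since $d_t$ is bounded, we can fix $\nu_t$ in advance so that every step satisfies
\begin{equation}\label{small}
|g_t^r-g_t^s|\le\Gamma,\qquad0\le\delta_t^s\le\Gamma.
\end{equation}
Given a schedule on the steps, use at each stage the index with least $g+\delta$ among those visited in that stage. This is causal and increases neither the loss nor the number of switches. We may therefore assume \eqref{small}, and we again call the number of steps $T$.

\emph{Step 2: A filter for each pair.} For an ordered pair $(r,s)$, let $y_t=g_t^r-g_t^s$. Starting from $e_T=0$, define backward
\[
e_{t-1}=[e_t-y_t]_\Gamma,\qquad f_t=y_t-e_t+e_{t-1}.
\]
This is the stop operator of hysteresis theory \cite{kp}, run in reverse time. We have $|e_t|\le\Gamma$ and $|f_t|\le|y_t|\le\Gamma$. Writing the pair as a superscript, $f_t^{rs}=-f_t^{sr}$. If $f_t\ne0$, then $e_{t-1}=-\Gamma\operatorname{sign}f_t$.

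Let $\sigma_0=1$. Set $\sigma_t=\operatorname{sign}f_t$ if $f_t\ne0$, and $\sigma_t=\sigma_{t-1}$ otherwise. Then
\[
\sigma_ty_t=|f_t|+\sigma_te_t-\sigma_{t-1}e_{t-1}+2\Gamma\,\mathbf 1_{\sigma_t\ne\sigma_{t-1}}.
\]
Let $k_t=k_t(r,s)$ equal $s$ if $\sigma_t=1$ and $r$ otherwise. With $\psi_t=\sigma_te_t/2$, we obtain
\begin{equation}\label{pair}
g_t^{k_t}+\Gamma\mathbf 1_{\sigma_t\ne\sigma_{t-1}}=\frac{g_t^r+g_t^s-|f_t|}2+\psi_{t-1}-\psi_t.
\end{equation}
Note that $|\psi_t|\le\Gamma/2$ and $\psi_T=0$.

\emph{Step 3: Weights.} Let $\beta=\varepsilon/(48\Gamma)$, let $p_1$ be uniform, and set
\[
z_t^s=\sum_rp_t^rf_t^{sr}+(1+\varepsilon)\delta_t^s,\qquad p_{t+1}^s\propto p_t^s\exp(-\beta z_t^s).
\]
For fixed $\bxi$, the following quantities are deterministic:
\begin{gather*}
G=\sum_t\langle p_t,g_t\rangle,\qquad\Lambda=\sum_t\langle p_t,\delta_t\rangle,\\
F=\sum_{t,r,s}p_t^rp_t^s|f_t^{rs}|,\qquad\Theta=\frac12\sum_{t<T}\|p_{t+1}-p_t\|.
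\end{gather*}
Put $Z=F+2\Lambda$. Then $|z_t^s|\le3\Gamma$ and $\sum_t\langle p_t,|z_t|\rangle\le Z$. Antisymmetry gives $\sum_t\langle p_t,z_t\rangle=(1+\varepsilon)\Lambda$.

Normalizing a positive vector at most doubles its 1-norm distance from a probability vector. Since $|\exp(-v)-1|\le2|v|$ for $|v|\le1$,
\begin{equation}\label{Theta}
\Theta\le\sum_t\langle p_t,|\exp(-\beta z_t)-1|\rangle\le2\beta Z.
\end{equation}
Next, $\exp(-v)\le1-v+v^2$ for $|v|\le1$. Hence, for each $s$,
\begin{align*}
-\ln N-\beta z^s([T])&\le\sum_t\ln\langle p_t,\exp(-\beta z_t)\rangle\\
&\le-\beta(1+\varepsilon)\Lambda+3\beta^2\Gamma Z.
\end{align*}
Summation by parts gives
\begin{align*}
G-g^s([T])&=\sum_{t,r}p_t^r(f_t^{rs}+e_t^{rs}-e_{t-1}^{rs})\\
&\le-\sum_{t,r}p_t^rf_t^{sr}+\Gamma+2\Gamma\Theta.
\end{align*}
Combining the last two displays cancels the terms in $f^{sr}$:
\begin{equation}\label{regret}
\begin{aligned}
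G+(1+\varepsilon)\Lambda\le{}&g^s([T])+(1+\varepsilon)\delta^s([T])+\frac{\ln N}\beta\\
&+\Gamma+2\Gamma\Theta+3\beta\Gamma Z.
\end{aligned}
\end{equation}

\emph{Step 4: The schedule.} Run two independent chains $r_t,r_t'$ with marginals $p_t$, coupling consecutive marginals maximally. Each chain changes $\Theta$ times in expectation. Toss one coin at the start. With probability $1-\varepsilon/2$, use $s_t=r_t$ throughout. Otherwise use $s_t=k_t(r_t,r_t')$ throughout.

In the first mode, $\E\mathcal L=G+\Lambda+\Gamma\Theta$. In the second, a switch requires a change of the pair or a change of $\sigma$ for the current pair. When \eqref{pair} is summed, each change of pair costs at most $\Gamma$ for the switch and $\Gamma$ for the interrupted telescoping of $\psi$. Also, $\delta_t^{s_t}\le\delta_t^{r_t}+\delta_t^{r_t'}$. In the second mode, therefore,
\[
\E\mathcal L\le G-F/2+2\Lambda+4\Gamma\Theta+\Gamma/2.
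\]
Averaging the modes yields
\[
\E\mathcal L\le G+(1+\varepsilon)\Lambda-\frac\varepsilon4Z+\frac52\Gamma\Theta+\frac\Gamma4.
\]
Insert \eqref{regret} and then \eqref{Theta}. The coefficient of $Z$ becomes $12\beta\Gamma-\varepsilon/4=0$. The remaining additive term is $48\Gamma\ln N/\varepsilon+5\Gamma/4\le50\Gamma\ln N/\varepsilon$. Lemma~\ref{lem:sw} now gives \eqref{path1}.

Integrating \eqref{path1} against $\mathbb Q_s$, averaging over $s$, and taking the infimum over $\lambda$ bounds $J(\pi,\theta)$ as claimed. In the convex case, replace each input by its mean over the controller's random numbers. The mean is causal. It is feasible because the dynamics are linear and $\mathcal Z_t$ is convex, and it costs no more by Jensen's inequality. Proposition~\ref{pro:low} completes \eqref{sand1}.
\end{proof}

\begin{cor}\label{cor:gap}
In the convex case, let $\theta>0$ and $P=\Jl(\theta)-\Jl(0)$. Then
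\[
0\le J^\ast(\theta)-\Jl(\theta)\le15\sqrt{P\,\Gamma\ln N}+100\,\Gamma\ln N.
\]
If $\Gamma$ and the ranges of the stage costs are bounded and $\ln N=o(T)$, this gap is $O(\sqrt{T\ln N})=o(T)$, uniformly in the data and the radius.
\end{cor}
\begin{proof}
Concavity gives $\Jl((1+\varepsilon)\theta)\le\Jl(\theta)+\varepsilon P$. Take $\varepsilon=\sqrt{50\Gamma\ln N/P}$ if $P\ge50\Gamma\ln N$, and $\varepsilon=1$ otherwise. Finally, $P$ is at most the sum of the ranges of the stage costs.
\end{proof}

\subsection{Deterministic Mixed-Integer Control}
Integer inputs cannot be averaged, and the adversary can anticipate a deterministic schedule. For the 1-norm, this costs only a factor of two in the radius.

\begin{thm}\label{thm:d}
Let Assumption~\ref{as} hold and let $d_t(\bxi_t,\bxi_t')=\|\bxi_t-\bxi_t'\|$. For every $\lambda\ge0$ and $\varepsilon\in(0,1]$, there is a deterministic sample-switching policy $\pi$ such that
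\begin{equation}\label{path2}
C^\pi(\bxi)\le V_1^s(\bx_1)+(2+\varepsilon)\lambda\|\bxi-\hxi^s\|+\frac{C_0\Gamma\ln N}{\varepsilon^3}
\end{equation}
for all $\bxi\in\varXi$ and $s\in[N]$, where $C_0$ is an absolute constant. Consequently, for $\theta>0$,
\begin{equation}\label{sand2}
\Jl(\theta)\le J^\ast(\theta)\le\Jl((2+\varepsilon)\theta)+\frac{C_0\Gamma\ln N}{\varepsilon^3}.
\end{equation}
\end{thm}

Our proof gives $C_0=1.2\times10^6$, which we have not tried to reduce. It uses two lemmas. The first selects a sample that represents a group of samples against every disturbance at once.

\begin{lem}\label{lem:geo}
Let $q$ be a probability vector on points $\boldsymbol a^s\in\mathbb R^n$, and let
\[
\omega(r)=\sup_{\boldsymbol\zeta\in\mathbb R^n}\Big\{\|\boldsymbol\zeta-\boldsymbol a^r\|-2\sum_sq^s\|\boldsymbol\zeta-\boldsymbol a^s\|\Big\}.
\]
Then $\sum_rq^r\omega(r)\le0$.
\end{lem}
\begin{proof}
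For numbers, $|\zeta-a|=\int|\mathbf 1_{\zeta>v}-\mathbf 1_{a>v}|\,dv$. Maximizing separately for each coordinate and each $v$ can only increase $\omega$. It thus suffices to treat $\zeta,a^s\in\{0,1\}$. By symmetry, assume $\alpha=\sum_sq^sa^s\le1/2$. If $a^r=1$, the maximum is $1-2\alpha$. If $a^r=0$, it is $-\min\{2\alpha,1-2\alpha\}\le-2\alpha(1-2\alpha)$. The mean is at most
\[
\alpha(1-2\alpha)-2\alpha(1-\alpha)(1-2\alpha)=-\alpha(1-2\alpha)^2\le0.\qedhere
\]
\end{proof}

The second lemma shows that, up to a bounded error, the terms $g_t^s$ differ from a common baseline by at most the realized transport costs. Write $\rho_t^{rs}=\lambda\|\hxi_t^r-\hxi_t^s\|$, so that $|\delta_t^r-\delta_t^s|\le\rho_t^{rs}\le\delta_t^r+\delta_t^s$.

\begin{lem}\label{lem:base}
For the 1-norm transport cost, every interval $I$ satisfies
\begin{equation}\label{lip}
g^r(I)-g^s(I)\le\rho^{rs}(I)+\Gamma.
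\end{equation}
Moreover, one can causally compute numbers $m_t,h_t^s,w_t^s$, with $w_0^s=0$, such that
\begin{equation}\label{dec}
g_t^s=m_t+h_t^s+w_t^s-w_{t-1}^s,\quad|h_t^s|\le\delta_t^s,\quad|w_t^s|\le\Gamma.
\end{equation}
\end{lem}
\begin{proof}
Let $I=[a,b]$. On $\mathcal X_{b+1}$, the function $V_{b+1}^r-V_{b+1}^s$ exceeds its value at $\bar\bx_{b+1}$ by at most $\Gamma$. The step of \eqref{dp} at time $t$ raises the supremum of this difference by at most $\rho_t^{rs}$. Evaluating at $\bar\bx_a$ proves \eqref{lip}.

We construct \eqref{dec} by induction on $t$, maintaining
\begin{equation}\label{inv}
w_t^r-w_t^s+g^r(I)-g^s(I)-\rho^{rs}(I)\le2\Gamma
\end{equation}
for all $r,s$ and all $I=[t+1,b]$. For $t=0$, this follows from \eqref{lip}.

At time $t$, put $v^s=w_{t-1}^s+g_t^s$. The induction hypothesis gives $v^r-v^s\le2\Gamma+\delta_t^r+\delta_t^s$. The real intervals with centers $v^s$ and half-lengths $\Gamma+\delta_t^s$ therefore meet pairwise, and so have a common point. Let $m_t$ be the least such point, and set
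\[
h_t^s=[v^s-m_t]_{\delta_t^s},\qquad w_t^s=v^s-m_t-h_t^s.
\]
This gives \eqref{dec}. If $w_t^r\le0$ or $w_t^s\ge0$, then $w_t^r-w_t^s\le\Gamma$, and \eqref{lip} gives \eqref{inv}. Otherwise $h_t^r=\delta_t^r$ and $h_t^s=-\delta_t^s$, so
\[
w_t^r-w_t^s\le w_{t-1}^r-w_{t-1}^s+g_t^r-g_t^s-\rho_t^{rs}.
\]
Then \eqref{inv} follows from the induction hypothesis for $[t,b]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:d}]
\emph{Step 1: Nonnegative losses.} Put $\ell_t^s=h_t^s+\delta_t^s$ and $Y_t^s=h_t^s+2\delta_t^s$. Then
\begin{equation}\label{lY}
0\le\ell_t^s\le\tfrac23Y_t^s,\qquad\delta_t^s\le Y_t^s\le3\delta_t^s.
\end{equation}
Along any schedule, the terms in $w$ in \eqref{dec} sum to at most $\Gamma+2\Gamma\sw$. Also, $m([T])\le g^s([T])-h^s([T])+\Gamma$ for every $s$. Thus
\begin{equation}\label{red}
\mathcal L\le V_1^s(\bx_1)-h^s([T])+2\Gamma+\mathcal K,
\end{equation}
where $\mathcal K=\sum_t\ell_t^{s_t}+3\Gamma\sw$.

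\emph{Step 2: The schedule.} Set
\[
\eta=\frac\varepsilon{12},\quad B=\frac{20\Gamma}\eta,\quad H=\frac B\eta,\quad\beta=\frac\eta{25H}.
\]
In particular, $H\ge6\Gamma$. The schedule runs in phases, the first starting at time one. A phase starting at time $a$ uses the fixed probability vector $p^s\propto\exp(-\beta Y^s([1,a-1]))$ and proceeds as follows.
\begin{enumerate}[(a)]
\item Let $b$ be the largest $t\in[a-1,T]$ for which
\[
\Phi(t):=\min_o\sum_sp^s\min\{\rho^{os}([a,t]),H\}\le B.
\]
Let $o$ attain $\Phi(b)$. Put $I=[a,b]$ and $S=\{s:\rho^{os}(I)<H\}$. Markov's inequality gives $p(S)\ge1-\eta$. Let $q$ be $p$ conditioned on $S$.
\item Define $\omega$ as in Lemma~\ref{lem:geo}, using $q$ and the samples restricted to $I$. Choose $r\in S$ minimizing $g^r(I)+\lambda\omega(r)$.
\item Let $\tau$ be the first $t\in I$ with $Y^r([a,t])>43H$, or $\tau=b+1$ if there is none. Use $r$ on $[a,\tau-1]$. If $\tau\le T$, use at time $\tau$ an index minimizing $Y_\tau^s$. The next phase, if any, starts at $\tau+1$.
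\end{enumerate}
Ties go to the smallest index. The schedule is causal, since $\bxi_t$ is observed before $s_t$ is chosen.

\emph{Step 3: Estimates within a phase.} Define
\[
M(t)=-\frac1\beta\ln\sum_sp^s\exp\big(-\beta Y^s([a,t])\big),
\]
and let $\bar Y(t)=\sum_sq^sY^s([a,t])$. We have
\begin{gather}
M(t)-M(t-1)\ge\min_sY_t^s\ge0,\label{M1}\\
M(t)\ge(1-\eta)\sum_sp^s\min\{Y^s([a,t]),50H\}.\label{M2}
\end{gather}
For \eqref{M2}, use $-\ln v\ge1-v$, the identity $50\beta H=2\eta$, and $1-\exp(-v)\ge(1-\eta)v$ for $0\le v\le2\eta$.

For $s\in S$ and $I'=[a,t]\subseteq I$, we have $\rho^{rs}(I')\le2H$. Lemma~\ref{lem:base} then gives $|h^r(I')-h^s(I')|\le2H+5\Gamma\le3H$. Hence
\begin{equation}\label{close}
|\ell^r(I')-\ell^s(I')|\le5H,\qquad|Y^r(I')-Y^s(I')|\le7H.
\end{equation}
In particular, $Y^s([a,\tau-1])\le50H$ on $S$. By \eqref{M2},
\begin{equation}\label{M3}
\bar Y(\tau-1)\le(1-\eta)^{-2}M(\tau-1).
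\end{equation}
Finally, Lemma~\ref{lem:geo} and the choice of $r$ imply, for every disturbance,
\[
g^r(I)+\delta^r(I)\le\sum_sq^s\big(g^s(I)+2\delta^s(I)\big).
\]
Substituting \eqref{dec} gives
\begin{equation}\label{rep}
\ell^r(I)\le\bar Y(b)+4\Gamma.
\end{equation}

\emph{Step 4: The cost of a phase.} Let $\mathcal K'$ be the phase's contribution to $\mathcal K$, including a possible switch at its start. The phase has at most two switches. There are three cases.

Suppose $\tau=b+1\le T$. Averaging over $o$ with weights $p$ and using $\rho_t^{os}\le\delta_t^o+\delta_t^s$, we find
\[
B<\Phi(\tau)\le2\sum_sp^s\min\{\delta^s([a,\tau]),H\}\le\frac{2M(\tau)}{1-\eta}.
\]
Thus $10\Gamma=\eta B/2\le\eta M(\tau)/(1-\eta)$. By \eqref{M1}, \eqref{M3}, \eqref{rep}, and $\eta\le1/12$,
\begin{align*}
\mathcal K'&\le\bar Y(b)+M(\tau)-M(b)+10\Gamma\\
&\le\Big(\frac1{(1-\eta)^2}+\frac\eta{1-\eta}\Big)M(\tau)\le(1+4\eta)M(\tau).
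\end{align*}

Suppose $\tau\le b$. By \eqref{close}, $Y^s([a,\tau])>36H$ on $S$. So \eqref{M2} gives $M(\tau)\ge36(1-\eta)^2H\ge30H$. Using \eqref{lY}, \eqref{M1}, \eqref{close}, and \eqref{M3},
\begin{align*}
\mathcal K'&\le\tfrac23\bar Y(\tau-1)+5H+\tfrac23\big(M(\tau)-M(\tau-1)\big)+6\Gamma\\
&\le\tfrac23(1-\eta)^{-2}M(\tau)+6H\le\tfrac45M(\tau)+\tfrac15M(\tau).
\end{align*}

Suppose $\tau=T+1$. This is the last phase, and it has at most one switch. By \eqref{M3} and \eqref{rep}, $\mathcal K'\le(1+4\eta)M(T)+7\Gamma$.

\emph{Step 5: Summation.} By the definition of $p$, the final values of $M$ in the successive phases add up to
\[
-\frac1\beta\ln\Big(\frac1N\sum_o\exp\big(-\beta Y^o([T])\big)\Big)\le Y^s([T])+\frac{\ln N}\beta
\]
for every $s$. Therefore $\mathcal K\le(1+4\eta)(Y^s([T])+\ln N/\beta)+7\Gamma$. By \eqref{lY},
\[
(1+4\eta)Y^s([T])-h^s([T])\le(2+\varepsilon)\delta^s([T]).
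\]
Since $1/\beta=500\Gamma/\eta^3$, the remaining term in \eqref{red} is at most
\[
9\Gamma+\tfrac43\cdot500\cdot12^3\,\Gamma\ln N/\varepsilon^3\le C_0\Gamma\ln N/\varepsilon^3.
\]
Lemma~\ref{lem:sw} proves \eqref{path2}, and \eqref{sand2} follows as before.
\end{proof}

\subsection{Tightness}
The next examples adapt the classical lower bounds for prediction with expert advice \cite{lw,cl}.

\begin{thm}\label{thm:t}
There are scalar instances with the 1-norm transport cost and $\Gamma=2$ that have the following properties.
\begin{enumerate}[(i)]
\item With one binary control, $N=2$, any $T\ge2$, and $\theta=(T-1)/2$, every $\kappa\in[0,2)$ satisfies
\[
J^\ast(\theta)-\Jl(\kappa\theta)\ge(2-\kappa)(T-1)/2.
\]
\item In the convex case, for every $N=2^k$ and $\varepsilon\in(0,1/4]$, there are $T$ and $\theta\ge0$ with
\[
J^\ast(\theta)-\Jl((1+\varepsilon)\theta)\ge\frac{\log_2N}{42\,\varepsilon}.
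\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $x_1=0$ and $\varXi_1=\{0\}$, and let $\varXi_t=[0,1]$ at the other $n=T-1$ stages. Take $c_t=|x_t-\xi_t|$ and $x_t\in[0,1]$. The next state equals the control, which lies in $\{0,1\}$ in (i) and in $[0,1]$ in (ii). Proposition~\ref{pro:G} applies with $R=1$. All samples will be binary. Setting $x_t=\widehat\xi_t^s$ in \eqref{game} shows that $V_1^s(x_1)\le0$ for $\lambda=1$. Hence $\Jl(\theta)\le\theta$ for all $\theta\ge0$.

(i) Let the two samples be identically $0$ and identically $1$ on the last $n$ stages. Against a deterministic policy, the sequence $\xi_t=1-x_t$ costs $n$. Its mean distance from the samples is $n/2$, so its point mass belongs to $\mathscr B_{n/2}$. Thus $J^\ast(n/2)\ge n$.

(ii) Let $n=km$ with $m$ odd, and divide these stages into $k$ blocks of length $m$. The samples are the $2^k$ binary sequences that are constant on each block. Under independent fair bits, every causal policy has expected cost $km/2$.

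Mapping each block to its majority bit transports this distribution to the empirical one. The transport cost is $\theta=k(m-\E|X|)/2$, where $X$ is a sum of $m$ independent fair signs. Since $\E X^2=m$ and $\E X^4\le3m^2$, H\"older's inequality gives $\E|X|\ge\sqrt{m/3}$. Therefore
\begin{equation}\label{lb}
J^\ast(\theta)-\Jl((1+\varepsilon)\theta)\ge\frac k2\Big(\sqrt{m/3}-\varepsilon m\Big).
\end{equation}
Take the largest odd $m\le1/(12\varepsilon^2)$. Then $m\ge1/(36\varepsilon^2)$, and the right side is at least $(k/4)\sqrt{m/3}\ge k/(42\varepsilon)$.
\end{proof}

By (i), no factor below two is possible in \eqref{sand2} with an error depending only on $\Gamma$ and $N$. Setting $\varepsilon=0$ in \eqref{lb} gives the gap $\sqrt{(T-1)\log_2N/12}$, so the order in Corollary~\ref{cor:gap} is also attained. We do not claim that the power $\varepsilon^{-3}$ in Theorem~\ref{thm:d} is optimal.

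\section{Solution Methodology}\label{meth}
\subsection{Computing the Policy}
Let $\kappa=1+\varepsilon$ or $\kappa=2+\varepsilon$, according to the theorem used. We choose $\lambda$ to minimize $\kappa\lambda\theta+N^{-1}\sum_sV_1^s(\bx_1)$ over a grid.

Let $R_c$ be the sum of the ranges of the stage costs. A multiplier above $R_c/\theta$ is no better than zero, and $V_1^s$ is nonincreasing in $\lambda$. Rounding $\lambda$ up to the grid $(1+\varepsilon)^j\Gamma/\theta$, $j\ge0$, therefore gives an objective value of at most $\Jl(\kappa(1+\varepsilon)\theta)+\kappa\Gamma$. Only $O(1+\varepsilon^{-1}\ln(1+R_c/\Gamma))$ grid points are needed.

Each grid point requires $N$ independent recursions \eqref{dp} in the original state. The schedule of Theorem~\ref{thm:r} then takes $O(N^2\sum_t\nu_t)$ arithmetic operations. That of Theorem~\ref{thm:d} takes a number polynomial in $N$, $T$, and the disturbance dimension, because $\omega$ separates into scalar piecewise linear problems.

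\begin{rem}
The recursions \eqref{dp} retain the usual dependence of dynamic programming on the state dimension. Inequality \eqref{path1} does not need exact solutions. Its proof applies to any feedback laws in $\mathcal A_t$ and any functions with $V_{T+1}^s=0$ and $c_t+V_{t+1}^s(\bx^+)\le V_t^s(\bx)+\delta_t^s$, provided $\Gamma$ is computed from those functions.
\end{rem}

\subsection{Choosing the Radius}
The decomposition also limits what $J^\ast(\theta)$ can certify about the true system.

\begin{cor}\label{cor:stat}
Use the 1-norm transport cost. Suppose the constraints restrict only the inputs, and the total cost of each fixed input sequence is $L$-Lipschitz in $\bxi$. Let $W(\bxi)$ be the optimal cost when $\bxi$ is known in advance. Then, for $\theta>0$,
\[
J^\ast(\theta)\le\frac1N\sum_sW(\hxi^s)+3L\theta+C_0\Gamma\ln N.
\]
\end{cor}
\begin{proof}
Use the optimal input sequence for $\hxi^s$ in \eqref{game} with $\lambda=L$. This gives $V_1^s(\bx_1)\le W(\hxi^s)$. Apply \eqref{sand2} with $\varepsilon=1$.
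\end{proof}

Assume in addition that costs are nonnegative, $\Gamma$ is valid for all data, and the samples have law $\mathbb P$. Let $J_{\mathbb P}$ be the optimal causal expected cost under $\mathbb P$. Suppose $J^\ast(\theta)\ge J_{\mathbb P}$ with probability at least $1-\alpha$, as holds when the ball contains $\mathbb P$ with that probability. Markov's inequality and Corollary~\ref{cor:stat} give
\[
3L\theta+C_0\Gamma\ln N\ge(1-\alpha)J_{\mathbb P}-\E_{\mathbb P}W.
\]
If the right side grows linearly in $T$ while $L$ and $\Gamma$ stay bounded, then either the radius is of order at least $T$ or the sample size is exponential in $T$.

\section{Conclusion}\label{concl}
Under stagewise constraints and box support, Wasserstein robust control over all causal policies is approximated by one min--max dynamic program per sample. The additive error is logarithmic in the sample size and depends on the horizon only through the switching constant. Randomized policies, and deterministic policies in the convex case, need a radius factor $1+\varepsilon$. For deterministic integer controls under the 1-norm, the threshold is two. The optimal dependence on $\varepsilon$ in that case remains open.

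\appendix[Comparison with Additive Policies]
Additive policies, which include the lifted policies of \cite{ma} with any breakpoints, cannot satisfy the bounds above. Use either system from the proof of Theorem~\ref{thm:t}, with $T=N=2^k$. Label the samples by $s\in\mathbb F_2^k$ and the last $N-1$ stages by the nonzero $v\in\mathbb F_2^k$. Let sample $s$ equal $s^Tv\bmod2$ at stage $v$.

Under the empirical distribution, these coordinates are pairwise independent fair bits. An additive policy has $x_t=\sum_{i<t}f_{t,i}(\xi_i)$, so $\E[(2\xi_t-1)x_t]=0$. For $t\ge2$, it follows that
\[
\E|x_t-\xi_t|\ge\E[(2\xi_t-1)(\xi_t-x_t)]=1/2.
\]
Every additive policy therefore has $J(\pi,\theta)\ge(T-1)/2$. In contrast, Theorem~\ref{thm:d} with $\lambda=\varepsilon=1$ gives a deterministic policy with $J(\pi,\theta)\le3\theta+2C_0\ln T$.

\end{document}
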